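# Sharp Regret and Risk Bounds for Learning with Decomposition Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A norm on $\mathbb R^k$ and a norm on $\mathbb R^d$ combine into a *decomposition norm* on $k\times d$ matrices, whose unit ball is the convex hull of the products $uv^\top$ of unit vectors. The entrywise $\ell_1$ norm, the group norm and the trace norm all arise this way, and each has a strongly convex regularizer of logarithmic range. We determine what happens for general factors. If both factors have regularizers of logarithmic range, we construct a matrix regularizer with average regret $\tilde O(\min\{k,d\}^{1/4}/\sqrt n)$. We prove that no algorithm, online or batch, can improve the exponent $1/4$. For tensors of order $r$ the sharp exponent is $(r-1)/(2r)$.

For multi-task learning we find the worst-case rate of each sign-invariant task norm of logarithmic range. We then prove that the polynomial cost disappears, for all of these norms, when the tasks are sampled independently.

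## 1 Introduction

Prior knowledge about a matrix of parameters often has three parts. The matrix should be a combination of a few components $uv^\top$. Something is known about the vectors $u$, for instance that each component serves few tasks. Something else is known about the vectors $v$, for instance that each uses few features. If the last two beliefs are expressed by norms, the decomposition norm expresses all three.

Kakade, Shalev-Shwartz and Tewari (2009), henceforth KST, proposed a systematic way to analyze matrix classes. One finds a strongly convex function of small range on the class, and a single inequality then gives both a regret bound and a risk bound. Apart from the Frobenius ball, the three classes they compare are decomposition norm balls, with factors $(\ell_1,\ell_1)$, $(\ell_2,\ell_1)$ and $(\ell_2,\ell_2)$. In each case the dimension enters only through a logarithm, although the three arguments are different.

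This suggests a general question. Given good regularizers for two vector problems, how good a regularizer exists for the matrix problem that couples them? We answer it with matching upper and lower bounds. The logarithmic behavior is not a general rule: the worst-case cost is the fourth root of the smaller dimension.

### 1.1 Our Contributions

- We construct a strongly convex regularizer for every decomposition norm. If the factors have regularizers of range $R$, its range is $O(R\sqrt{\min\{k,d\}})$. When one factor is $\ell_2^k$ and $R\le k$, the range is $O(\sqrt{kR})$.

- We prove lower bounds for all algorithms. The first bound above is sharp up to a logarithm when $R$ is logarithmic. The second is sharp up to an absolute constant throughout $\ln k\lesssim R\lesssim k$. Both the upper bounds and the Euclidean lower bound extend to tensors.

- For multi-task learning with a sign-invariant norm on the tasks, we show that one explicit number, the $\ell_1$ radius of its unit ball, governs the worst-case online rate.

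- For the same classes, we bound the multi-task Rademacher complexity with no polynomial dependence on the dimensions. Online multi-task learning can therefore be polynomially harder than batch learning from independent tasks.

The lower bounds use randomly constructed norms. They do not determine the rate for a specific pair such as $(\ell_p,\ell_q)$ with $1<p,q<2$. We make no claim that our regularizers can be evaluated in polynomial time.

### 1.2 Related work

**Matrix Learning:** Decomposition norms, known in functional analysis as projective tensor norms, were used for structured factorization by Bach et al. (2008) and Richard et al. (2014). Risk bounds for independent tasks appear in Maurer (2006) and, for the trace norm, in Pontil and Maurer (2013). Srebro et al. (2011) show that mirror descent with a suitable regularizer is nearly optimal in great generality. That result does not evaluate the optimal rate.

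**Random Matrices and Tensors:** The Rademacher complexity of our classes is the expected operator or injective norm of a random sum. Volumetric estimates for such sums go back to Latała (2006). For $r$ Euclidean factors of dimension $k$, Bandeira et al. (2024) obtain the factor $k^{(r-1)/(2r)}$ up to a logarithm, and Aden-Ali (2025) gives a PAC-Bayesian approach. For $r=2$ this loses $k^{1/4}$ against the noncommutative Khintchine inequality.

For one Euclidean factor and one general factor, a $k^{1/4}$ bound on the Rademacher complexity follows from Adamczak et al. (2020); see Adamczak et al. (2021) for higher orders. We borrow from this literature the idea of perturbing a factor by Gaussian noise. The regularizers, the regret bounds, the treatment of two general factors and the matching lower bounds are, to our knowledge, new. Our bound for independent tasks is closest to results for $\ell_p$ norms by Guédon and Rudelson (2007) and Guédon et al. (2017).

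**Geometry of Tensor Products:** Pisier (1983) showed that projective products can destroy finite cotype. Briët et al. (2012) gave examples among products of three $\ell_p$ spaces, with bounds that grow more slowly than any power of the dimension. Two recent preprints (arXiv:2612.25963 and arXiv:2612.23743) prove failure of finite cotype for products of $L_p$ spaces and of three Hilbert spaces. Failure of cotype does not by itself distinguish logarithmic from polynomial growth in the dimension. We know of no earlier polynomial lower bound for factors with regularizers of logarithmic range.

### 1.3 Organization

Section 2 recalls how strong convexity yields learning guarantees and gives two new constructions of strongly convex functions. Section 3 applies them to matrices, Section 4 to multi-task learning, and Section 5 to tensors. The longer proofs are in the appendix.

## 2 Preliminaries and Techniques

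### 2.1 Notation

All spaces are real and finite dimensional. A normed space $U$ has unit ball $B_U$ and dual norm $\|\cdot\|_{U^*}$, written $\|\cdot\|_*$ when the space is clear. The letters $C,c$ denote positive absolute constants, and $C_r,c_r$ may depend on $r$.

A *regularizer* for $U$ is a function $f:B_U\to\mathbb R$ such that, for all $x,y\in B_U$ and $\alpha\in[0,1]$,
$$f(\alpha x+(1-\alpha)y)\le \alpha f(x)+(1-\alpha)f(y)-\tfrac12\alpha(1-\alpha)\|x-y\|_U^2 .$$
Its *range* is $\sup f-\inf f$. We write $\Delta(U)$ for the smallest possible range. It is attained by a closed function: take the pointwise upper limit of a minimizing sequence with infima zero, and then its closure. Taking $y=-x$ shows that $\Delta(U)\ge\frac12$.

For norms $U$ on $\mathbb R^k$ and $V$ on $\mathbb R^d$, the space $U\otimes V$ consists of the $k\times d$ matrices, with
$$B_{U\otimes V}=\operatorname{conv}\{uv^\top: u\in B_U,\ v\in B_V\},\qquad \|X\|_*=\max_{u\in B_U,\,v\in B_V}u^\top Xv .$$
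Products of more factors are defined in the same way, and the operation is associative.

### 2.2 Learning implications of the range

A closed convex function is $\beta$-strongly convex if and only if its conjugate is $1/\beta$-smooth in the dual norm (Zălinescu, 2002). KST (Section 2) deduce the following inequality. Let $f$ be a closed regularizer of range $\Delta=\Delta(U)$ and let $\eta>0$. Given vectors $z_i$, the mirror descent iterates $w_i=\nabla f^\star(\eta\sum_{j<i}z_j)$ lie in $B_U$ and satisfy
$$\sum_{i=1}^n\langle z_i,w-w_i\rangle\le \frac{\Delta}{\eta}+\frac\eta2\sum_{i=1}^n\|z_i\|_*^2\qquad\text{for all }w\in B_U. \tag{1}$$
For gradients or instances in the dual unit ball, both the average regret and the Rademacher complexity are therefore at most $\sqrt{2\Delta/n}$. We need two standard lemmas.

**Lemma 1** (Moments) *Let $\Delta=\Delta(U)$.*

*(a) If the $z_i$ are independent with mean zero and $v=\sum_i\mathbb E\|z_i\|_*^2$, then $\mathbb E\|\sum_i z_i\|_*\le\sqrt{2\Delta v}$ and $\mathbb E\|\sum_i z_i\|_*^2\le4\Delta v$.*

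*(b) If $z$ is a bounded random vector and $\xi$ is a centered Gaussian vector with covariance $\preceq t\,\mathbb E zz^\top$, then $\mathbb E\|\xi\|_*^2\le4\Delta t\,\mathbb E\|z\|_*^2$.*

**Proof.** In (1), maximize over $w$, take expectations and optimize $\eta$. This gives the first bound. By the Efron–Stein inequality the variance of $\|\sum z_i\|_*$ is at most $v$, and $2\Delta+1\le4\Delta$. For (b), apply (a) to randomly signed copies of $z$ and use the central limit theorem. By Jensen's inequality, decreasing the covariance can only decrease the expectation. ∎

We say that a space *shatters $N$ instances at margin $\tau$* if there are $X_1,\dots,X_N$ in its dual unit ball with the following property. For each $\epsilon\in\{\pm1\}^N$, some $W$ in the unit ball has $\epsilon_i\langle X_i,W\rangle\ge\tau$ for all $i$.

**Lemma 2** (Shattering) *In this situation $\Delta\ge\tau^2N/2$. Moreover, let $n\ge N$ and consider the loss $-y\langle X,W\rangle$ with $y=\pm1$. Every learner that maps $n$ examples to a point of the unit ball has expected excess risk at least $\frac{\tau^2}6\sqrt{N/n}$ on some distribution. The same lower bound holds for the average regret.*

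**Proof.** We have $\|\sum\epsilon_iX_i\|_*\ge\tau N$ for all $\epsilon$, so Lemma 1(a) gives the first claim.

Draw $\epsilon$ uniformly and put $\gamma=\frac\tau3\sqrt{N/n}$. An example is $(X_i,y)$, where $i$ is uniform and $\mathbb E[y\mid i]=\gamma\epsilon_i$. The best risk is at most $-\gamma\tau$. Flipping $\epsilon_i$ changes the law of the sample by at most $3\gamma^2n/N$ in relative entropy, hence by at most $\tau/2$ in total variation. So the output $\hat W$ satisfies $\mathbb E\,\epsilon_i\langle X_i,\hat W\rangle\le\tau/2$ for every $i$, and its expected risk is at least $-\gamma\tau/2$. Averaging the iterates of an online algorithm gives a batch learner, which proves the last claim. ∎

### 2.3 Strongly convex functions from encodings

Our first construction replaces the left factor by an unbiased random description that carries little information.

**Theorem 3** (Encodings) *Let $\mathcal A\subseteq B_U$ have convex hull $B_U$, and let $\pi$ be a probability measure on $U$. Suppose that each $u\in\mathcal A$ is the mean of a random vector $\phi$ whose law $P_u$ satisfies*
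$$\mathrm{KL}(P_u\|\pi)\le\beta,\qquad \mathbb E\langle a,\phi\rangle^2\le\sigma^2,\qquad \mathbb E\|X^\top\phi\|_{V^*}^2\le\lambda$$
*whenever $\|a\|_{U^*}\le1$ and $\|X\|_*\le1$. Then*
$$\Delta(U\otimes V)\le2\sigma^2\beta+2\lambda\,\Delta(V).$$

The information $\beta$ is multiplied only by the scalar moment $\sigma^2$, which can be much smaller than $\lambda$.

**Proof.** Let $f$ be a closed regularizer for $V$ with values in $[0,\Delta(V)]$. Consider pairs $(p,y)$, where $p$ is a density with respect to $\pi$ of finite relative entropy and $y:U\to B_V$ is measurable. Write $\mathbb E_p$ for expectation over $\phi\sim p\,d\pi$. Call the pair *admissible* if
$$\mathbb E_p\big(\phi^\top Xy(\phi)\big)^2\le\sigma^2\quad\text{and}\quad \mathbb E_p\|X^\top\phi\|_{V^*}^2\le\lambda\qquad\text{for all }\|X\|_*\le1. \tag{2}$$
Its *mean* is $\mathbb E_p\,\phi\,y(\phi)^\top$, and its *cost* is $2\sigma^2\,\mathbb E_p\ln p+2\lambda\,\mathbb E_pf(y(\phi))\ge0$. Let $F(W)$ be the infimum of the costs of admissible pairs with mean $W$.

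Two admissible pairs with means $W_0,W_1$ can be mixed by setting
$$p=\alpha p_0+(1-\alpha)p_1,\qquad \theta=\alpha p_0/p,\qquad y=\theta y_0+(1-\theta)y_1 .$$
The new pair has mean $\alpha W_0+(1-\alpha)W_1$. By convexity it is admissible, and its cost is at most the corresponding average of the two costs. Thus $F$ is convex. The pair $(dP_u/d\pi,\ y\equiv v)$ is admissible with mean $uv^\top$. Hence $0\le F\le2\sigma^2\beta+2\lambda\Delta(V)$ on $B_{U\otimes V}$.

For strong convexity, take $\alpha=\frac12$ and put
$$A=\mathbb E_p(2\theta-1)^2,\qquad B=\mathbb E_p\,\theta(1-\theta)\|y_0-y_1\|_V^2 .$$
Mixing lowers the average relative entropy by $\mathbb E_p[\theta\ln(2\theta)+(1-\theta)\ln(2-2\theta)]$, which is at least $A/2$ by Pinsker's inequality. It lowers the average of $f$ by at least $B/2$. So the cost drops by at least $\sigma^2A+\lambda B$.

On the other hand,
$$\tfrac12(W_0-W_1)=\mathbb E_p\,\phi\big(\theta y_0-(1-\theta)y_1\big)^\top=\mathbb E_p\,\phi\big((2\theta-1)y+2\theta(1-\theta)(y_0-y_1)\big)^\top .$$
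Pair this with any $X$ in the dual ball. Apply Cauchy–Schwarz to each term, using (2) for the mixed pair and $4\theta(1-\theta)\le1$. This gives
$$\tfrac12\|W_0-W_1\|\le\sigma\sqrt A+\sqrt{\lambda B},\qquad\text{so}\qquad \sigma^2A+\lambda B\ge\tfrac18\|W_0-W_1\|^2 .$$
Therefore $F$ satisfies the regularizer inequality for $\alpha=\frac12$. Iteration extends it to dyadic $\alpha$, and continuity of $F$ inside each segment extends it to all $\alpha$. ∎

### 2.4 Strongly convex functions from few active constraints

Our second construction adds points to a unit ball. There may be exponentially many of them, provided that each linear functional is large on only a few.

**Theorem 4** (Few active constraints) *Let $V_0$ be a normed space with dual norm $\|\cdot\|_0$, and let $Y=-Y$ be a finite subset. Let $s\ge1$ be an integer, $q\ge3$ and $\tau=(2s)^{-1/q}$. Suppose that*
$$\#\{y\in Y:\langle z,y\rangle>\tau\|z\|_0\}\le s\qquad\text{for every }z. \tag{3}$$
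*Then there is a norm $V$ on the same space such that*
$$Y\subseteq B_V\subseteq\tau^{-1}\operatorname{conv}(B_{V_0}\cup Y)\qquad\text{and}\qquad\Delta(V)\le10\,(\Delta(V_0)+q).$$

**Proof.** Define $V$ by its dual norm
$$\|z\|_*=\max\Big\{\|z\|_0,\ \max_{S\subseteq Y,\,|S|\le2s}\Big(\sum_{y\in S}\langle z,y\rangle_+^q\Big)^{1/q}\Big\}.$$
Both inclusions follow by comparing support functions.

Let $h$ be the conjugate of a closed regularizer for $V_0$ with values in $[-\Delta(V_0),0]$. It is convex, $1$-Lipschitz and $1$-smooth for $\|\cdot\|_0$. Also $h(z)\ge\|z\|_0$ and $h(0)\le\Delta(V_0)$. Put
$$G(a)=\Big(q^q+\sum_{y\in Y}(a_y)_+^q\Big)^{1/q},\qquad a(z)_y=\langle z,y\rangle-\tau h(z),\qquad\Phi(z)=h(z)+G(a(z)).$$
Minkowski's inequality and $\tau(2s)^{1/q}=1$ give $\Phi(z)\ge\|z\|_*$. Moreover $\Phi(0)\le\Delta(V_0)+q$.

The function $G$ is convex. Its gradient is nonnegative, is supported on the positive coordinates of $a$, and has $\ell_{q/(q-1)}$ norm at most $1$. By Hölder's inequality its second derivative in a direction $b$ is at most $(q-1)\|b\|_q^2/G(a)\le\|b\|_q^2$.

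Fix $z$ and $x$. Let $S$ be the set of coordinates on which $a(z)$ or $a(z+x)$ is positive. By (3), $|S|\le2s$. Let $b$ equal $a(z+x)-a(z)$ on $S$ and zero elsewhere. Then $G(a(z+x))=G(a(z)+b)$ and $\|b\|_q\le2\|x\|_*+\|x\|_0\le3\|x\|_*$. Hence
$$h(z+x)-h(z)=\langle\nabla h(z),x\rangle+e_1,\qquad 0\le e_1\le\tfrac12\|x\|_*^2,$$
$$G(a(z+x))-G(a(z))=\langle\nabla G(a(z)),b\rangle+e_2,\qquad 0\le e_2\le\tfrac92\|x\|_*^2 .$$
Set $\mu=\tau\sum_y\partial_yG(a(z))$. At most $s$ terms are nonzero, so $0\le\mu\le\tau s^{1/q}\le1$. Adding the two expansions gives
$$\Phi(z+x)-\Phi(z)=\Big\langle(1-\mu)\nabla h(z)+\sum_y\partial_yG(a(z))\,y,\ x\Big\rangle+(1-\mu)e_1+e_2 .$$
The remainder lies in $[0,5\|x\|_*^2]$, so $\Phi$ is convex and $10$-smooth. By duality $10\Phi^\star$ is $1$-strongly convex. Finally, $-\Phi(0)\le\Phi^\star\le0$ on $B_V$. ∎

## 3 Matrix Regularization

We begin with a Euclidean left factor. This family contains the group norm and the trace norm.

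**Theorem 5** (One Euclidean factor) *Let $k\ge2$.*

*(a) If $\Delta(V)\le R$, then $\Delta(\ell_2^k\otimes V)\le1+2R+2\sqrt{2kR}$.*

*(b) If $C\ln k\le R\le ck$, there is a $V$ with $\Delta(V)\le R$ such that $\ell_2^k\otimes V$ shatters at least $c\sqrt{kR}$ instances at margin $1/e$.*

*(c) For each $\delta\in(0,1)$ there is a $V$ with $\Delta(V)\le C/\delta$ and $\Delta(\ell_2^k\otimes V)\ge ck^{1/2-\delta}$.*

**Proof of (a).** Use Theorem 3 with $P_u=N(u,\alpha I)$ and $\pi=N(0,\alpha I)$. We may take $\beta=1/(2\alpha)$, $\sigma^2=1+\alpha$ and $\lambda=1+\alpha k$. Choose $\alpha=(2kR)^{-1/2}$. ∎

Parts (b) and (c) are proved in Appendix A.2, and the idea is as follows. For each $\epsilon\in\{\pm1\}^N$, draw a random unit vector $u_\epsilon\in\mathbb R^k$. Add the points $\pm y_\epsilon$ to the Euclidean ball of $(\mathbb R^k)^N$, where $y_\epsilon=(\epsilon_1u_\epsilon,\dots,\epsilon_Nu_\epsilon)$.

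A linear functional can read a bit of $y_\epsilon$ only if it is correlated with $u_\epsilon$. For $N\le c\sqrt k$, each functional manages this for few $\epsilon$, so Theorem 4 applies. A bilinear form evaluated at $(u_\epsilon,y_\epsilon)$ receives $u_\epsilon$ as its other argument, and so one form can read the $i$th bit for every $\epsilon$.

The exponent is the same when neither factor is Euclidean.

**Theorem 6** (General factors) *Let $2\le k\le d$.*

*(a) If $U$ on $\mathbb R^k$ and $V$ on $\mathbb R^d$ satisfy $\Delta(U),\Delta(V)\le R$, then $\Delta(U\otimes V)\le CR\sqrt k$.*

*(b) There are norms $U$ on $\mathbb R^k$ and $V$ on $\mathbb R^d$ with $\Delta(U),\Delta(V)\le C\ln k$ such that $U\otimes V$ shatters at least $c\sqrt k$ instances at margin $1/13$.*

The proof is in Appendices A.1 and A.3. Together with (1) and Lemma 2, it gives the worst-case learning rate.

**Corollary 7** *Let $2\le k\le d$ and $n\ge\sqrt k$. Consider all pairs of factors with $\Delta(U),\Delta(V)\le C\ln k$, and instances in the dual unit ball. For the worst such pair, the minimax average regret and the minimax excess risk with linear loss both lie between*
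$$c\,\frac{k^{1/4}}{\sqrt n}\qquad\text{and}\qquad C'\,\frac{k^{1/4}\sqrt{\ln k}}{\sqrt n},$$
*where $C'$ is an absolute constant.*

In particular, the logarithmic bound for the trace norm cannot be deduced from the mere fact that its factors have regularizers of logarithmic range. Any argument that uses only this fact must lose the factor $k^{1/4}$ encountered by Bandeira et al. (2024).

Table 1 collects these rates and those of the next two sections.

| class | worst-case rate |
|---|---|
| $U\otimes V$, with $k\le d$ | $k^{1/4}/\sqrt n$ |
| $\ell_p^k\otimes V$, with $1\le p\le2$ | $k^{(p-1)/(2p)}/\sqrt n$ |
| $U\otimes V$, for a given sign-invariant $U$ | $\sqrt{\kappa(U)/n}$ |
| the same class, batch learning from independent tasks | $1/\sqrt n$ |
| $r$ factors, all but one of dimension at most $k$ | $k^{(r-1)/(2r)}/\sqrt n$ |

*Table 1: Sharp rates for factors of range $O(\ln k)$, with logarithms omitted. The parameter $\kappa$ is defined in Section 4.*

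## 4 Multi-task learning

Row $x^j$ of $X$ is now an instance for task $j$, and row $w^j$ of $W$ is its predictor. The loss is $\sum_{j=1}^kl^j(\langle w^j,x^j\rangle,y^j)$, where each $l^j$ is convex and $1$-Lipschitz in its first argument. The comparison class is $B_{U\otimes V}$, the instances satisfy $\|X\|_*\le1$, and $k\ge2$.

As in the multi-task generalization theorem of KST, we assume invariance under sign changes of the rows. That is, $\|u\|_U$ depends only on the numbers $|u_j|$. Both $U$ and its dual are then monotone in the absolute values of the coordinates. Rescale the coordinates so that $\|e_j\|_U=1$, and define
$$\kappa(U)=\max_{u\in B_U}\|u\|_1=\|(1,\dots,1)\|_{U^*}.$$
For example, $\kappa(\ell_p^k)=k^{1-1/p}$. Since $\|e_j\|_{U^*}=1$, sign invariance and Lemma 1(a) give
$$\|b\|_{U^*}\le\sqrt{2\Delta(U)}\,\|b\|_2 . \tag{4}$$

### 4.1 Online multi-task learning

A subgradient of the loss is $X$ with each row multiplied by a number in $[-1,1]$. It lies in the dual ball, so (1) applies. Lemma 2 also applies, with $l^j(a,y)=-ya$ and one label shared by all tasks.

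**Theorem 8** (Sign-invariant task norms) *Let $U$ be as above and $\kappa=\kappa(U)$.*

*(a) For every $V$, we have $\Delta(U\otimes V)\le C\kappa\,(\ln k+\Delta(V)^2)$.*

*(b) There is a $V$ with $\Delta(V)\le C\ln k$ such that $U\otimes V$ shatters at least $c\kappa/\sqrt{\Delta(U)}$ instances at margin $1/(2e)$.*

**Proof.** (a) We encode by Maurey's sampling method (Pisier, 1981). Given $u\in B_U$, let $\zeta$ equal $\kappa\operatorname{sign}(u_j)e_j$ with probability $|u_j|/\kappa$, and $0$ with the remaining probability. Let $\phi$ be the average of $m=\lceil\kappa\rceil$ independent copies. It takes values in a fixed set of size at most $(2k+1)^m$. With $\pi$ uniform on that set, we may take $\beta=m\ln(2k+1)$.

If $\|a\|_{U^*}\le1$, then $|a_j|\le1$ and $\sum_j|a_ju_j|\le1$. Hence
$$\mathbb E\langle a,\phi\rangle^2\le1+\frac\kappa m\sum_j|u_j|a_j^2\le2 .$$
If $\|X\|_*\le1$, then $\|X^\top(\zeta-u)\|_{V^*}\le2\kappa$. Lemma 1(a) gives $\mathbb E\|X^\top\phi\|_{V^*}^2\le2+32\kappa\Delta(V)$. Now apply Theorem 3.

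(b) The Dvoretzky–Milman theorem states that a norm with $\|\cdot\|\le D\|\cdot\|_2$ is within a factor $2$ of a Euclidean norm on a subspace of dimension at least $c(\mathbb E\|g\|/D)^2$, where $g$ is standard Gaussian. Jensen's inequality gives $\mathbb E\|g\|_{U^*}\ge\sqrt{2/\pi}\,\kappa$. By (4), there are $k'\ge c\kappa^2/\Delta(U)$ and a linear map $J:\mathbb R^{k'}\to\mathbb R^k$ with $\frac12\|x\|_2\le\|Jx\|_{U^*}\le\|x\|_2$. Equivalently,
$$\tfrac12B_{\ell_2^{k'}}\subseteq J^\top B_U\subseteq B_{\ell_2^{k'}} .$$
If $\ell_2^{k'}\otimes V$ shatters the $X_i$ at margin $\tau$, then $U\otimes V$ shatters the $JX_i$ at margin $\tau/2$. Apply Theorem 5(b) in dimension $k'$. When $k'$ is bounded by a constant, $V=\mathbb R$ and a single instance suffice. ∎

Enlarging $B_U$ to an $\ell_1$ ball of radius $\kappa$ and using a group norm gives regret $\tilde O(\kappa/\sqrt n)$ for factors of logarithmic range. Theorem 8 replaces $\kappa$ by $\sqrt\kappa$, and shows that this is the best guarantee for each such $U$.

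### 4.2 Batch multi-task learning

The $k$-task Rademacher complexity uses a separate sign for every row of every example:
$$\mathcal R^k=\frac1n\,\mathbb E\Big\|\sum_{i=1}^n\operatorname{Diag}(\epsilon_i^1,\dots,\epsilon_i^k)\,X_i\Big\|_* .$$
Suppose the pairs $(x^j,y^j)$ are independent across tasks. Then symmetrization and contraction bound the expected excess risk of the empirical risk minimizer by $2\,\mathbb E\mathcal R^k$.

The strong convexity argument of KST gives $\mathcal R^k\le\sqrt{2\Delta(U\otimes V)/n}$. By Theorem 8, this bound can be polynomial in $k$ even with the best regularizer. The next theorem shows that $\mathcal R^k$ itself stays small.

**Theorem 9** (Independent tasks) *For every sign-invariant $U$, every $V$, and all $X_1,\dots,X_n$ in the dual unit ball,*
$$\mathcal R^k\le C\sqrt{\frac{\Delta(U)\,\Delta(V)\,(\Delta(V)+\ln k)\,\ln k}{n}} .$$

The proof is in Appendix A.4. Combining it with Theorem 8(b) and Lemma 2 separates the two models.

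**Corollary 10** *There is a $V$ with $\Delta(V)=O(\ln k)$ for which the class $B_{\ell_2^k\otimes V}$ has the following properties. With independent tasks, empirical risk minimization has expected excess risk $O(\ln^{3/2}k/\sqrt n)$. In the online model, and in the batch model with dependent tasks, every algorithm has worst-case rate $\Omega(k^{1/4}/\sqrt n)$ for $n\ge\sqrt k$.*

So independence across tasks cannot be dropped when passing from $\mathcal R^k$ to excess risk.

## 5 Tensor learning

Parameters indexed by several attributes lead to products of $r$ factors. One factor may have any dimension.

**Theorem 11** (Tensors) *Let $r,k\ge2$.*

*(a) If $U_1,\dots,U_{r-1}$ have dimension at most $k$, and $\Delta(U_l),\Delta(V)\le R$ for all $l$, then*
$$\Delta(U_1\otimes\dots\otimes U_{r-1}\otimes V)\le C_rR\,k^{1-1/r}.$$

*(b) If $C_r\ln k\le R\le c_rk$, then, with $r-1$ Euclidean factors,*
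$$c_r\,k^{1-1/r}R^{1/r}\ \le\sup_{V:\ \Delta(V)\le R}\Delta(\ell_2^k\otimes\dots\otimes\ell_2^k\otimes V)\ \le\ C_r\,k^{1-1/r}R^{1/r}.$$
*The lower bound is witnessed by at least $c_rk^{1-1/r}R^{1/r}$ instances shattered at margin $1/e$.*

The proof is in Appendices A.1 and A.2.

## A Technical Proofs

We use the following classical facts. They can be found, along with the Dvoretzky–Milman theorem, in Artstein-Avidan et al. (2015).

- **Nets.** A $D$-dimensional unit ball has a $\rho$-net, in its own norm, of size at most $(1+2/\rho)^D$.
- **Sudakov.** The ball $B_U$ contains a Euclidean $\rho$-net whose size has logarithm at most $C(\mathbb E\|g\|_{U^*})^2/\rho^2$.
- **John.** Suppose the Euclidean ball of $\mathbb R^k$ is the largest ellipsoid inside $B_U$, or the smallest one containing it. Then $I=k\,\mathbb Evv^\top$ for a random $v$ with $\|v\|_2=\|v\|_U=\|v\|_{U^*}=1$.
- **Khintchine.** For independent signs $\omega_i$ and $p\ge2$, the $L_p$ norm of $\sum a_i\omega_i$ is at most $\sqrt p\,\|a\|_2$.

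If the signs are 4-wise independent, the fourth moment of $\sum a_i\omega_i$ is at most $3\|a\|_2^4$. Hölder's inequality then gives
$$\|a\|_2\le\sqrt3\ \mathbb E\Big|\sum_i a_i\omega_i\Big| . \tag{5}$$

### A.1 Upper bounds in Theorems 6 and 11

For a general norm, the noise must be small in two different senses. We combine the inner and outer John ellipsoids to achieve both.

**Lemma 12** *Let $\dim U\le k$, $\Delta(U)\le R$ and $\alpha,t>0$. There are a covariance $\Gamma$, a random vector $v\in B_U$ and a probability measure $\pi$ such that, for all $a$ and all $u\in B_U$,*
$$a^\top\Gamma a\le\alpha\|a\|_{U^*}^2,\qquad\Gamma\preceq t\,\mathbb Evv^\top,\qquad\mathrm{KL}(N(u,\Gamma)\|\pi)\le C\sqrt{Rk/\alpha}+2k/t .$$

**Proof.** We may assume $\dim U=k$. Choose coordinates in which the Euclidean ball is the largest ellipsoid inside $B_U$, so that $\|a\|_2\le\|a\|_{U^*}$. John's theorem and Lemma 1(b) give $\mathbb E\|g\|_{U^*}^2\le4Rk$. Hence $B_U$ contains a Euclidean $\rho$-net $\mathcal N$ with $\ln|\mathcal N|\le CRk/\rho^2$.

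John's theorem for the smallest ellipsoid containing $B_U$ gives a random $v\in B_U$ such that $\Sigma=\mathbb Evv^\top$ satisfies $u^\top\Sigma^{-1}u\le k$ on $B_U$. Define
$$\Gamma^{-1}=I/\alpha+\Sigma^{-1}/t .$$
Then $\Gamma\preceq\alpha I$ and $\Gamma\preceq t\Sigma$. Let $\pi$ be the uniform mixture of the laws $N(u',\Gamma)$ over $u'\in\mathcal N$. Taking $u'$ nearest to $u$,
$$\mathrm{KL}(N(u,\Gamma)\|\pi)\le\ln|\mathcal N|+\tfrac12(u-u')^\top\Gamma^{-1}(u-u')\le\frac{CRk}{\rho^2}+\frac{\rho^2}{2\alpha}+\frac{2k}t .$$
Choose $\rho^2=\sqrt{Rk\alpha}$. ∎

Put $m=r-1$. We apply Theorem 3 to $U=U_1\otimes\dots\otimes U_m$, with $\mathcal A$ the set of products $u_1\otimes\dots\otimes u_m$ of points of the unit balls. We encode the factors independently and let $\phi$ be the tensor product of their encodings. The measure $\pi$ is the image of the product of their reference measures. By data processing, we may take $\beta$ to be the sum of the individual relative entropy bounds.

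**Theorem 11(a) when $R\le k^{1/r}$.** Set $t=k^{1/r}/R\ge1$ and $\alpha=t^{1-m}$. Encode $u_l$ by $u_l+\xi_l$, where $\xi_l\sim N(0,\Gamma_l)$ and $\Gamma_l,v_l$ come from Lemma 12. Expand $\phi=\sum_{S\subseteq[m]}\phi_S$, where $\phi_S$ has $\xi_l$ in the positions $l\in S$ and $u_l$ elsewhere.

Let $\|a\|_{U^*}\le1$ and $S\ne\emptyset$. The expression $\langle a,\phi_S\rangle^2$ is a nonnegative quadratic form in each $\xi_l$. Replacing all but one of them by independent vectors $\sqrt t\,v_l$ can only increase its mean. The first property in Lemma 12 handles the remaining one. Thus
$$\mathbb E\langle a,\phi_S\rangle^2\le\alpha t^{|S|-1}\le1 .$$
The term $S=\emptyset$ is also at most $1$, so we may take $\sigma^2=4^m$.

Applying Lemma 1(b) conditionally, once for each $l\in S$, gives $\mathbb E\|X^\top\phi_S\|_{V^*}^2\le(4Rt)^{|S|}$. So we may take $\lambda=16^mk^{m/r}$. Finally, since $R\ge\frac12$,
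$$\beta\le m\big(C\sqrt{Rkt^{m-1}}+2k/t\big)=m\big(CR^{1-m/2}+2R\big)k^{m/r}\le C_rRk^{m/r}.$$
Theorem 3 gives the claim.

**Theorem 11(a) when $R>k^{1/r}$.** Let $\mathcal N_l$ be a $\frac12$-net of $B_{U_l}$ of size at most $5^k$. Then $B_{U_l}\subseteq2\operatorname{conv}\mathcal N_l$. Encode $u_l$ by a random point of $2\mathcal N_l$ with mean $u_l$. This gives $\beta=mk\ln5$ and $\sigma^2=\lambda=4^m$. The range is at most $C_r(k+R)\le2C_rRk^{1-1/r}$.

Theorem 6(a) is the case $r=2$ of Theorem 11(a).

**Upper bound in Theorem 11(b).** Set $t=(k/R)^{1/r}\ge1$. Encode each factor by $N(u_l,\frac tkI)$, with reference measure $N(0,\frac tkI)$. Then $\beta=mk/(2t)$ and $\lambda=(1+t)^m$ are valid. For $S\neq\emptyset$, conditioning on all but one noise vector gives $\mathbb E\langle a,\phi_S\rangle^2\le t^{|S|}/k\le2$. So $\sigma^2=2\cdot4^m$ is valid. The range is at most $C_r(k/t+t^mR)=2C_rk^{1-1/r}R^{1/r}$. ∎

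### A.2 Lower bounds in Theorems 5 and 11

Building a norm by adding random points to a ball is an idea that goes back to Gluskin (1981). The following lemma verifies (3) for such points.

**Lemma 13** *Let $\dim V_0=D$. Let $y_\epsilon$, for $\epsilon\in\{\pm1\}^N$, be independent random vectors with $\|y_\epsilon\|_{V_0}\le M$. Suppose that*
$$\mathbb P\big(|\langle z,y_\epsilon\rangle|>\tau/2\big)\le4^{-N}\quad\text{whenever }\|z\|_0\le1,$$
*and that $sN\ge D\log_2(1+4M/\tau)+2$. Then $Y=\{\pm y_\epsilon\}$ satisfies (3) with probability at least $3/4$.*

**Proof.** Take a $\tau/(2M)$-net of the dual ball, of size at most $(1+4M/\tau)^D$. For a net point $z'$, the probability that at least $s$ indices have $|\langle z',y_\epsilon\rangle|>\tau/2$ is at most $2^{Ns}4^{-Ns}$. With probability at least $3/4$ this happens at no net point. If $\|z\|_0=1$ and $|\langle z,y_\epsilon\rangle|>\tau$, then $|\langle z',y_\epsilon\rangle|>\tau/2$ for the nearest net point $z'$. Each index contributes at most one of $\pm y_\epsilon$ to the count in (3). ∎

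Put $m=r-1$ and $s=(m+1)k^{m+1}$. Let $q\ge3$ and $\tau=(2s)^{-1/q}$. Let $L,b$ be positive integers and $N=Lb$, and suppose that
$$16\,b\,(2N/k)^m\le\tau^2 . \tag{6}$$
We construct $V$ with $\Delta(V)\le5L+10q$ such that $(\ell_2^k)^{\otimes m}\otimes V$ shatters $N$ instances at margin $\tau$.

**The base norm.** The underlying space consists of the tuples $z=(z_1,\dots,z_N)$ with $z_i\in(\mathbb R^k)^{\otimes m}$. Split $[N]$ into groups $I_1,\dots,I_L$ of size $b$, and put
$$\|z\|_0=\sum_{l=1}^L\Big(\sum_{i\in I_l}\|z_i\|_2^2\Big)^{1/2}.$$
The ball $B_{V_0}$ is a product of $L$ Euclidean balls. The function $\frac12\|\cdot\|_2^2$ shows that $\Delta(V_0)\le L/2$.

**The added points.** Independently for each $\epsilon\in\{\pm1\}^N$, let $u_\epsilon$ be the tensor product of $m$ independent uniform vectors from $\{\pm k^{-1/2}\}^k$. Put $y_\epsilon=(\epsilon_1u_\epsilon,\dots,\epsilon_Nu_\epsilon)$, so that $\|y_\epsilon\|_{V_0}=\sqrt b$.

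For $\|z\|_0\le1$ we have $\langle z,y_\epsilon\rangle=\langle\sum_i\epsilon_iz_i,u_\epsilon\rangle$ and $\|\sum_i\epsilon_iz_i\|_2\le\sqrt b$. Apply Khintchine's and Minkowski's inequalities in each of the $m$ factors. This bounds the $L_{2N}$ norm of $\langle z,y_\epsilon\rangle$ by $\sqrt b\,(2N/k)^{m/2}$, which is at most $\tau/4$ by (6). Markov's inequality gives the tail bound required in Lemma 13.

Also, (6) implies $4\sqrt b/\tau\le k^m$. Since $D=Nk^m$ and $\log_2(1+k^m)\le mk$, the condition on $s$ holds. Fix an outcome satisfying (3), and let $V$ be the norm from Theorem 4.

**The instances.** For $u\in(\mathbb R^k)^{\otimes m}$ and $y=(y_1,\dots,y_N)$, define $X_i$ by
$$\langle X_i,u\otimes y\rangle=\tau\langle u,y_i\rangle .$$
Every point of $B_{V_0}\cup Y$ has $\|y_i\|_2\le1$. Thus $\|y_i\|_2\le1/\tau$ on $B_V$, and $\|X_i\|_*\le1$. The tensor $u_\epsilon\otimes y_\epsilon$ lies in the unit ball, and $\langle X_i,u_\epsilon\otimes y_\epsilon\rangle=\tau\epsilon_i$. So the instances are shattered at margin $\tau$.

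**The parameters.** For Theorem 11(b), take $q=\lceil\ln(2s)\rceil$, so that $\tau\ge1/e$. Take
$$L=\lfloor R/10\rfloor,\qquad b=\big\lfloor(16e^2)^{-1/r}\,(k/(2L))^{m/r}\big\rfloor .$$
The assumption $C_r\ln k\le R\le c_rk$ ensures that $L,b\ge1$ and $5L+10q\le R$. Condition (6) holds, and $N\ge c_rk^{1-1/r}R^{1/r}$. Lemma 2 converts this into the bound on $\Delta$. Theorem 5(b) is the case $r=2$.

For Theorem 5(c), take $m=L=1$, $q=12/\delta$ and $b=\lfloor\tau\sqrt{k/32}\rfloor$. Here $\tau=(4k^2)^{-1/q}\ge k^{-\delta/3}$. If $b\ge1$, Lemma 2 gives $\Delta(\ell_2^k\otimes V)\ge c\tau^3\sqrt k\ge ck^{1/2-\delta}$. If $b=0$, then $k^{1/2-\delta}<\sqrt{32}$ and $V=\mathbb R$ suffices. ∎

### A.3 Proof of Theorem 6(b)

The previous construction needs $d$ much larger than $k$. To allow $d=k$, we add points to both balls. We may assume that $k$ is large, since one instance is always shattered at margin $1$.

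Let $N=\lfloor c\sqrt k\rfloor$ with $c$ small. There are $N$ four-wise independent signs on a uniform probability space of size $O(N^2)$ (Alon et al., 1986). By repeating its points, we obtain four-wise independent $\chi_1,\dots,\chi_N\in\{\pm1\}^K$ with $k/2\le K\le k$.

Fix $\epsilon\in\{\pm1\}^N$. By (5), the functional $\sum a_i\chi_i\mapsto\sum a_i\epsilon_i$ has norm at most $\sqrt{3N}$ with respect to the normalized $L_1$ norm. The Hahn–Banach theorem gives $h_\epsilon\in\mathbb R^K$ with
$$\|h_\epsilon\|_\infty\le\sqrt{3N},\qquad\tfrac1K\langle h_\epsilon,\chi_i\rangle=\epsilon_i\quad\text{for all }i .$$
Draw independent uniform $\omega_\epsilon\in\{\pm1\}^K$. With $\circ$ denoting the coordinatewise product, put
$$u_\epsilon=\sqrt{N/K}\ \omega_\epsilon,\qquad v_\epsilon=h_\epsilon\circ\omega_\epsilon/\sqrt K,\qquad A_i=\operatorname{Diag}(\chi_i)/\sqrt N .$$
Then $u_\epsilon^\top A_iv_\epsilon=\epsilon_i$, and $\|u_\epsilon\|_2,\|v_\epsilon\|_2\le\sqrt{3N}$.

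Set $s=8k$, $q=\lceil\ln(2s)\rceil$ and $\tau=(2s)^{-1/q}\ge1/e$. For $\|z\|_2\le1$, Hoeffding's inequality shows that each of $|\langle z,u_\epsilon\rangle|$ and $|\langle z,v_\epsilon\rangle|$ exceeds $\tau/2$ with probability at most $2e^{-\tau^2K/(24N)}$. This is at most $4^{-N}$ for small $c$. Since $\log_2(1+4e\sqrt{3N})\le5N$, Lemma 13 applies to both families with $V_0=\ell_2^K$.

For $\epsilon\ne\epsilon'$, Hoeffding's inequality also gives $\mathbb P(|u_\epsilon^\top A_iv_{\epsilon'}|>1)\le2e^{-K/(6N)}$. For small $c$, the sum over all $i,\epsilon,\epsilon'$ is at most $1/4$. So there is an outcome in which both families satisfy (3) and $|u_\epsilon^\top A_iv_{\epsilon'}|\le1$ for all $i,\epsilon,\epsilon'$.

Pad the vectors with zeros to lie in $\mathbb R^k$ and $\mathbb R^d$ respectively, and pad the $A_i$ accordingly. This preserves (3). Theorem 4 gives norms $U$ and $V$ with $\Delta(U),\Delta(V)\le5+10q$.

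We have $|u^\top A_iv|\le\sqrt3$ whenever each of $u,v$ is an added point or lies in the Euclidean unit ball. Hence $\|A_i\|_*\le\sqrt3\,e^2<13$. The matrices $u_\epsilon v_\epsilon^\top$ therefore shatter the instances $A_i/13$ at margin $1/13$. ∎

### A.4 Proof of Theorem 9

We approximate each $v\in B_V$ by a point that depends on only a few tasks. This combines the use of online algorithms to build covers (Zhang, 2002) with sample compression (Littlestone and Warmuth, 1986).

Write $\Delta=\Delta(V)$. The rows $x_i^j$ of $X_i$ satisfy $\|x_i^j\|_{V^*}\le1$. Define
$$Z_j=\frac1{\sqrt n}\sum_i\epsilon_i^jx_i^j,\qquad\nu_j(v)=\Big(\frac1n\sum_i\langle x_i^j,v\rangle^2\Big)^{1/2},\qquad M=\max_j\|Z_j\|_{V^*}.$$
The $Z_j$ are independent, each $\nu_j$ is a seminorm bounded by $\|\cdot\|_V$, and
$$\sqrt n\,\mathcal R^k=\mathbb E\max_{v\in B_V}\big\|(\langle Z_j,v\rangle)_j\big\|_{U^*}.$$

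**Two preliminary bounds.** Lemma 1(a) and the bounded differences inequality give $\mathbb P(\|Z_j\|_{V^*}>\sqrt{2\Delta}+x)\le e^{-x^2/2}$. Hence $\mathbb EM^2\le C(\Delta+\ln k)$.

Next, apply (5) in each coordinate, with signs $\omega_i$ common to all coordinates. Monotonicity of $\|\cdot\|_{U^*}$, Jensen's inequality and Lemma 1(a) give, for $v\in B_V$,
$$\|(\nu_j(v))_j\|_{U^*}\le\sqrt{3/n}\ \mathbb E\Big\|\sum_i\omega_iX_iv\Big\|_{U^*}\le\sqrt{6\Delta(U)} . \tag{7}$$

**Compression.** Fix an integer $T\ge1$ and put $\delta=\sqrt{2\Delta/T}$. Given $v\in B_V$, we look for $w\in B_V$ such that
$$|\langle Z_j,v-w\rangle|\le\delta\|Z_j\|_{V^*}\quad\text{and}\quad\nu_j(w)\le\nu_j(v)+\delta\qquad\text{for all }j. \tag{8}$$
Run mirror descent on $V$ with $\eta=\delta$. If the iterate $w_i$ violates (8) for some $j$, then one of
$$Z_j/\|Z_j\|_{V^*},\qquad-Z_j/\|Z_j\|_{V^*},\qquad-\nabla\nu_j(w_i)$$
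is a vector $z_i$ with $\|z_i\|_{V^*}\le1$ and $\langle z_i,v-w_i\rangle>\delta$. Undefined expressions in this list are read as $0$. Use this $z_i$ for the update. The right side of (1) after $T$ updates is at most $T\delta$, so there cannot be $T$ such updates. Some iterate reached after fewer than $T$ updates therefore satisfies (8).

This iterate is determined by $T$, by a word of length less than $T$ in an alphabet of $3k$ symbols, and by the vectors $Z_j$ of the tasks named in the word. There are at most $(3k)^T$ such words.

**The remaining tasks.** Put $H=\sqrt{2\ln(12k^4)}$. Fix $T$ and a word, and let $w$ be the point they determine. Call a task $j$ *bad* if it is not named in the word and $|\langle Z_j,w\rangle|>H\nu_j(w)$.

Conditionally on the named $Z_j$, these events are independent. By Hoeffding's inequality each has probability at most $2e^{-H^2/2}$. So the probability that some $T$ and some word have at least $T$ bad tasks is at most
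$$\sum_{T\ge1}(3k)^T\,k^T\,\big(2e^{-H^2/2}\big)^T=\sum_{T\ge1}(2k^2)^{-T}\le k^{-2}.$$

Outside this event, the following holds for every $v\in B_V$ and every $T$. By (8), all but at most $2T-2$ tasks satisfy
$$b_j:=\big(|\langle Z_j,v\rangle|-H\nu_j(v)\big)_+\le(H+M)\sqrt{2\Delta/T}.$$
This bounds the $(2T-1)$th and $(2T)$th largest entries of $b$. Summing over $T$ gives $\|b\|_2^2\le4\Delta(H+M)^2\ln(ek)$. By (4) and (7),
$$\big\|(\langle Z_j,v\rangle)_j\big\|_{U^*}\le H\sqrt{6\Delta(U)}+(H+M)\sqrt{8\Delta(U)\,\Delta\ln(ek)} .$$

On the exceptional event the left side is at most $kM$. By Cauchy–Schwarz, that event contributes at most $(\mathbb EM^2)^{1/2}$ to the expectation. The bound on $\mathbb EM^2$ completes the proof. ∎
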